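# Kernels and designs with zero Kriging variance: From exact prediction back to local additivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Under an additive kernel, a small design can make the Kriging variance vanish on a large grid. We prove a converse for continuous *tame* kernels on a box of $\mathbb R^d$, a class containing all continuous stationary kernels and the usual closed-form ones. Let $0\le p<d$, and suppose that $n$-point designs predict exactly a set of fill distance $o(n^{-1/(p+1)})$, each prediction using a bounded number of observations. Then, near almost every point, the field is a finite sum of fields of $p$ variables, composed with analytic maps and multiplied by analytic weights. The exponent is sharp. The summands are generalised random fields, and ordinary ones if $p\le1$ or the kernel is smooth. The proof solves the linear functional equation $\sum_i\alpha_i\,F_i\circ v_i=0$ near almost every point, for analytic weights and symbols and with no transversality assumption. Consequences are drawn for Kriging-equivalent designs, stationary kernels and the IMSE criterion.

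## 1 Introduction

Random field (RF) models of expensive deterministic functions receive prior knowledge through their covariance kernel. For some kernels, this knowledge makes the Kriging variance vanish at points where no experiment was run.

Throughout, $D\subset\mathbb R^d$ is a bounded open box, $Z$ is a centred RF on $D$ with a continuous kernel $k$, and $\mathcal H$ is the closed span of the $Z_x$ in $L^2(\mathbb P)$. A design is a nonempty finite set $X\subset D$. It *predicts* $x$ if the Kriging variance at $x$ is zero, that is, if $Z_x\in\operatorname{span}(Z_y,\ y\in X)$. Ginsbourger, Durrande and Roustant obtained such predictions from combinations of composition operators.

**Proposition 1** ([12]). *All functions $k(\cdot,x')$ are invariant under $f\mapsto\sum_i\alpha_i\,f\circ v_i$ if and only if $Z_x=\sum_i\alpha_iZ_{v_i(x)}$ a.s. for every $x$. Invariance under a finite group is of this form. So is additivity, through the identity*

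$$Z_x=\sum_{i=1}^d Z_{(a_1,\dots,a_{i-1},x_i,a_{i+1},\dots,a_d)}-(d-1)Z_a,\qquad a\in D. \tag{1}$$

The two cases affect designs very differently. A finite group $G$ extends $n$ observations to at most $n\,\#G$ points. By Eq. 1, an axis design of $d(m-1)+1$ points predicts a grid of $m^d$ points. Can a gain of the second kind come from anything other than additivity?

One must allow for changes of variables, weights and interactions, and impose some regularity. This leads to two definitions.

**Definition 1.** $Z$ is *additive of order $p$ near a point* if, on a neighbourhood $U$ of that point,

$$Z=\sum_{l=1}^L a_l\cdot(Y_l\circ\varphi_l), \tag{2}$$

where the $a_l:U\to\mathbb R$ are analytic, the $\varphi_l:U\to\mathbb R^p$ are analytic submersions, and the $Y_l$ are generalised RFs, i.e. $\mathcal H$-valued distributions. We say that the components are *regular* if, in addition, the $Y_l$ can be taken mean-square continuous when $p\le1$, $C^\infty$ when $k$ is $C^\infty$, and analytic when $k$ is analytic.

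Order $0$ means finite rank. Order $1$, with unit weights and coordinates for the $\varphi_l$, is the additivity of [8, 12].

**Definition 2.** The kernel is *tame* if, for every $q\ge1$, the set

$$R_q=\Big\{(x_0,\dots,x_q,\alpha)\in D^{q+1}\times\mathbb R^q:\ Z_{x_0}=\sum_{j=1}^q\alpha_jZ_{x_j}\Big\}$$

is definable in $\mathbb R_{\mathrm{an,exp}}$. This means that it is described by a first-order formula built from arithmetic, inequalities, the exponential, and analytic functions restricted to compact boxes.

Let $\operatorname{cl}_q(X)$ be the set of points predicted by at most $q$ points of $X$. Let $h(A)=\sup_{x\in D}\operatorname{dist}(x,A)$ be the fill distance of a set $A$. Our main result is the following.

**Theorem 1.** *Let $k$ be tame, $0\le p\le d-1$ and $q\ge1$. If*

$$\inf_X\ \#X\cdot h(\operatorname{cl}_q(X))^{p+1}=0, \tag{3}$$

*then $Z$ is additive of order $p$, with regular components, near almost every point of $D$.*

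A space-filling design has fill distance of order $n^{-1/d}$. For tame kernels and bounded $q$, beating this order by exact predictions thus forces a local decomposition into fields of fewer variables. Beating $n^{-1/2}$ forces univariate components.

Earlier work on kernels goes in the opposite direction. It starts from a given structure and describes the kernels that encode it [12, 13], the singular designs it creates [8], or, for group actions, the number of observations it saves [3, 19].

Our tool is a structure theorem for linear functional equations, a subject which goes back to Abel's elimination method [1]. Finite dimensionality or regularity of solutions is known under transversality or general position assumptions [4, 14, 16], and linear symbols are treated in the theory of ridge functions [17]. To our knowledge, the general case, in which solutions contain arbitrary functions, had not been solved. Theorem 1 is close in spirit to results deriving structure from many coincidences [9] or low rank from many short linear relations [2].

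The structure theorem is proved in Section 2 and applied to RFs in Section 3. Section 4 contains the proof of Theorem 1 and results on Kriging-equivalent designs. Section 5 deals with the Integrated Mean Squared Error (IMSE).

## 2 Relations between combinations of compositions

### 2.1 The splitting theorem

Let $\mathcal E$ be any one of three sheaves of $\mathcal H$-valued objects: distributions, $C^\infty$ maps, or analytic maps. We identify a foliation with the set of its tangent vector fields.

**Definition 3.** Let $\mathcal F$ be an analytic foliation. A section of $\mathcal E$ is *$\mathcal F$-constant* if it is annihilated by $\mathcal F$. It is *$\mathcal F$-separable* if it is a finite sum $\sum_l a_lY_l$, with real analytic $a_l$ and $\mathcal F$-constant $Y_l\in\mathcal E$.

The *join* $\mathcal F\vee\mathcal F'$ is spanned by $\mathcal F$, $\mathcal F'$ and their iterated Lie brackets. It is a foliation near almost every point.

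**Theorem 2.** *Let $\mathcal F_0,\dots,\mathcal F_q$ be analytic foliations of an open set $M\subset\mathbb R^m$. Let $f_i$ be $\mathcal F_i$-separable, and assume that $f_0+\dots+f_q=0$. Then, near almost every point of $M$,*

$$f_i=\sum_{j\ne i}f_{ij}\qquad(0\le i\le q),$$

*where $f_{ij}=-f_{ji}$ is $(\mathcal F_i\vee\mathcal F_j)$-separable.*

Conversely, any such $f_{ij}$ give a solution. So the terms of a relation can only cancel in pairs, through the variables that the two terms share.

*Example 1.* The equation $Y_0(x,z)+Y_1(y,z)+Y_2(x+y,z)=0$ is solved by $xC(z)$, $yC(z)$ and $-(x+y)C(z)$, for any $C$. The weights $a_l$ are therefore needed even when the equation has constant coefficients.

### 2.2 Generic germs

Suppose that the closed set $A$ of points near which the conclusion of Theorem 2 fails has positive measure. Choose an ultrafilter on $M$ containing $A$ and the complement of every null set. Call an open set *large* if it belongs to this ultrafilter. Every large set meets $A$, so it suffices to prove the conclusion on one large set.

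A *germ* is a section defined on a large set, two sections being identified when they agree on a large set. Let $\mathbb K$ be the ring of germs of real analytic functions. It is a field. Indeed, up to a null set, the domain of an analytic $a$ is the union of $\{a\ne0\}$ and the interior of $\{a=0\}$, and one of these two sets is large. The germs of $\mathcal E$ form a module $W$ over the ring of differential operators $\mathcal D=\mathbb K[\partial_1,\dots,\partial_m]$.

We will repeatedly use *patching*. Suppose that a fixed finite number of sections can be constructed near each point of a large set. Cover that set, up to a null set, by disjoint open cubes on each of which the construction is available. The union of the cubes is large, so the local sections define germs.

In the rest of this section, a foliation is a $\mathbb K$-subspace of $\bigoplus_i\mathbb K\partial_i$ closed under brackets. On a large set it is a foliation in the usual sense, and the two notions of join agree. If $\mathcal F\subset\mathcal G$, the Frobenius theorem and patching give *adapted coordinates* $(u,w,z)$, in which $\mathcal F$ is spanned by the $\partial_u$, and $\mathcal G$ by the $\partial_u$ and $\partial_w$.

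Write $\mathcal D_{\mathcal F}=\mathbb K[\partial_u]$ for the ring generated by $\mathbb K$ and $\mathcal F$. An element $f$ of a $\mathcal D$-module $N$ is *$\mathcal F$-finite* if $\dim_{\mathbb K}\mathcal D_{\mathcal F}f<\infty$.

**Lemma 1.** *The $\mathcal F$-finite elements of $N$ are the $\mathbb K$-linear combinations of elements annihilated by $\mathcal F$. They form a $\mathcal D$-submodule $N_{\mathcal F}$.*

*Proof.* If $\mathcal FY=0$, then $\mathbb KY$ is stable under $\mathcal D_{\mathcal F}$. This gives one inclusion.

Conversely, let $f$ be $\mathcal F$-finite and let $e$ be a basis of $\mathcal D_{\mathcal F}f$, written as a column. Then $\partial_{u_i}e=A_ie$ for some matrices $A_i$ over $\mathbb K$. The derivations commute, so

$$\partial_{u_j}A_i+A_iA_j=\partial_{u_i}A_j+A_jA_i .$$

This is the integrability condition of the system $\partial_{u_i}G=A_iG$, which therefore has invertible local analytic solutions. Patching gives an invertible solution over $\mathbb K$, and $G^{-1}e$ is a basis annihilated by $\mathcal F$.

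Finally, all derivations of an adapted coordinate system commute with the $\partial_u$. Hence $N_{\mathcal F}$ is stable under $\mathcal D$. ∎

In particular, $W_{\mathcal F}$ consists of the germs of $\mathcal F$-separable sections.

The next lemma adapts an argument of Fernando [10]. It uses Gabber's theorem [11]: *if a positively filtered $\mathbb Q$-algebra has a commutative Noetherian graded ring, then for every left ideal $I$ the radical of $\operatorname{gr}I$ is closed under the Poisson bracket.*

**Lemma 2.** *An element $f$ which is $\mathcal F_i$-finite for each $i$ is $\mathcal G$-finite, where $\mathcal G=\bigvee_i\mathcal F_i$.*

*Proof.* Filter $\mathcal D_{\mathcal G}$ by order, so that its graded ring is a polynomial ring $\mathbb K[\xi]$. Let $I$ be the annihilator of $f$ in $\mathcal D_{\mathcal G}$.

For $V\in\mathcal F_i$, some $V^nf$ is a $\mathbb K$-linear combination of $f,\dots,V^{n-1}f$. So the principal symbol of $V$ lies in the radical of $\operatorname{gr}I$. The vector fields of $\mathcal G$ with this property form a $\mathbb K$-subspace, which is closed under brackets by Gabber's theorem. This subspace is therefore $\mathcal G$.

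Thus $\operatorname{gr}I$ contains a power of each variable, and $\operatorname{gr}(\mathcal D_{\mathcal G}f)=\mathbb K[\xi]/\operatorname{gr}I$ is finite dimensional. ∎

Let $H^i_{\mathcal G}(N)$ be the de Rham cohomology along $\mathcal G$ with coefficients in $N$. Its cochains are the alternating $\mathbb K$-multilinear maps $\mathcal G^i\to N$, with the usual exterior derivative. Short exact sequences of modules give long exact sequences in cohomology, and $H^0_{\mathcal G}(N)$ is the set $N^{\mathcal G}$ of elements annihilated by $\mathcal G$.

**Lemma 3.** *If $\mathcal F\subset\mathcal G$, then $H^0_{\mathcal G}(W_{\mathcal F})=W^{\mathcal G}$ and $H^i_{\mathcal G}(W_{\mathcal F})=0$ for $i\ge1$.*

*Proof.* The first claim holds because $W^{\mathcal G}\subset W_{\mathcal F}$.

Take adapted coordinates and a closed form $\omega$ of positive degree. On a large set, its coefficients are analytic combinations of finitely many $\mathcal F$-constant sections $Y_1,\dots,Y_L$. We work in a coordinate box around any point of this set.

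For one coordinate $y$ among $u$ and $w$, fix a test function $\theta(y)$ of integral $1$. Put $Ef=\int f\theta\,dy$, and let $Pf$ be the primitive of $f$ in $y$ such that $EPf=0$. Both operators preserve $\mathcal E$ and commute with the other partial derivatives. Write $\omega=dy\wedge\beta+\gamma$, with $\beta$ and $\gamma$ free of $dy$. Since $\omega$ is closed,

$$\omega=d(P\beta)+E\gamma ,$$

and $E\gamma$ is closed, free of $dy$ and independent of $y$.

Apply this step to each $u$-coordinate in turn. Here $E$ and $P$ act only on the analytic coefficients of the $Y_l$. The remaining form has $\mathcal F$-constant coefficients, and the same steps in the $w$-coordinates give it a primitive with $\mathcal F$-constant coefficients.

So $\omega$ has a local primitive whose coefficients have the form $\sum_{l\le L}a_lY_l+Y'$, with $Y'$ $\mathcal F$-constant. The number of terms does not depend on the box, and patching concludes. ∎

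### 2.3 Proof of the splitting theorem

For $J\subset\{0,\dots,q\}$, let $W_J$ be the module $W_{\mathcal F}$ for $\mathcal F=\bigvee_{i\in J}\mathcal F_i$, with $W_\emptyset=W$. Consider the complex of $\mathcal D$-modules

$$C_j=\bigoplus_{\#J=j}W_J ,$$

whose differential $C_j\to C_{j-1}$ is the alternating sum of the inclusions. Such complexes are a standard test for distributivity of families of subspaces [18]. Let $K_j$ and $B_j$ be the cycles and the boundaries, and put $Q_j=K_j/B_j$.

We show that $Q_j=0$ for all $j\ge1$, by induction on the number of foliations. With one foliation this is clear. In general, put $\mathcal G=\bigvee_i\mathcal F_i$.

*Step 1: for $j\ge1$, all elements of $Q_j$ are $\mathcal G$-finite.* Fix $i$. The summands with $i\notin J$ form a subcomplex $C'$, which is exact in positive degrees by induction. So $Q_j$ embeds in the homology of $C/C'$. All summands of $C/C'$ have $i\in J$, and so consist of $\mathcal F_i$-finite elements. The same then holds for $Q_j$. As $i$ is arbitrary, Lemma 2 applies.

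*Step 2: the homology vanishes.* Suppose that $j\ge1$ is the largest index with $Q_j\ne0$. For $l\ge j$ we have exact sequences

$$0\to B_{l+1}\to C_{l+1}\to B_l\to0 .$$

By Lemma 3, $H^i_{\mathcal G}(B_l)$ embeds in $H^{i+1}_{\mathcal G}(B_{l+1})$ for $i\ge1$. Since $B_l=0$ for large $l$, we get $H^1_{\mathcal G}(B_j)=0$. Consequently $K_j^{\mathcal G}\to Q_j^{\mathcal G}$ is onto.

By Lemma 3 again, $C^{\mathcal G}$ is the augmented chain complex of a simplex with coefficients in $W^{\mathcal G}$, which is exact. Hence $K_j^{\mathcal G}\subset B_j$, and $Q_j^{\mathcal G}=0$. But $Q_j^{\mathcal G}$ spans $Q_j$, by Step 1 and Lemma 1. This is a contradiction.

Now $(f_0,\dots,f_q)$ is a cycle of $C_1$, so it is the boundary of an element of $C_2$. This is the conclusion of Theorem 2 on a large set, as required. ∎

## 3 Kernels leading to locally additive fields

### 3.1 Additivity as a consequence of a prediction formula

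**Definition 4.** A *prediction formula* is an identity

$$Z_{v_0(t)}=\sum_{j=1}^q\alpha_j(t)\,Z_{v_j(t)}\qquad(t\in M),$$

where $M$ is a connected analytic manifold, the $\alpha_j$ and $v_j$ are analytic, $v_0:M\to D$ is a submersion, and each $v_j$ and each pair $(v_0,v_j)$ has constant rank. Its *order* is the largest of the integers

$$p_j=d+\operatorname{rk}v_j-\operatorname{rk}(v_0,v_j)\qquad(1\le j\le q).$$

Let $\mathcal F_j$ be the foliation by the fibres of $v_j$. Linear algebra gives three readings of $p_j$:

- (P1) $\mathcal F_0+\mathcal F_j$ has codimension $p_j$.
- (P2) On a fibre of $v_j$, the map $v_0$ has rank $d-p_j$.
- (P3) On a fibre of $v_0$, the map $v_j$ has rank $\operatorname{rk}v_j-p_j\le d-p_j$.

For instance, Eq. 1 has order $1$, whether the anchor $a$ is fixed or is part of the parameter $t$.

**Proposition 2.** *If $Z$ satisfies a prediction formula of order at most $p\le d-1$, then $Z$ is additive of order $p$, with regular components, near almost every point of $v_0(M)$.*

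*Proof.* The map $x\mapsto Z_x\in\mathcal H$ is continuous, and it is $C^\infty$ or analytic when $k$ is. Choose $\mathcal E$ accordingly, and apply Theorem 2 in charts of $M$ to $f_0=Z\circ v_0$ and $f_j=-\alpha_j\,Z\circ v_j$.

Near a point where the splitting holds, take coordinates $t=(x,s)$ with $v_0(t)=x$. The join $\mathcal F_0\vee\mathcal F_j$ contains $\mathcal F_0$, and has codimension at most $p$ by (P1). Its leaves are thus the fibres of a submersion which depends on $x$ only and has at most $p$ components. Adding components if necessary, we obtain

$$Z_x=\sum_l a_l(x,s)\,Y_l(\varphi_l(x)).$$

Averaging in $s$ against a nonnegative test function of integral $1$ gives Eq. 2. The splitting holds on an open set of full measure in $M$. Since $v_0$ is a submersion, the image of this set has full measure in $v_0(M)$.

It remains to obtain continuous components when $p=1$. Away from a closed null set, two of the $\varphi_l$ have either the same local level sets or independent differentials. So we may regroup the sum as $Z=\sum_{j,l}a_{jl}\,Y_{jl}\circ\varphi_j$, with pairwise independent $d\varphi_j$.

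Fix $j$ and take a coordinate box $(u,w)$ with $w=\varphi_j$. As $u$ varies, the vectors $(a_{jl}(u,w))_l$ span a space whose dimension is constant for $w$ outside a discrete set. Expand them in a local analytic basis of that space. Away from another null set, we may then assume that the $a_{jl}(\cdot,w)$ are linearly independent. By analyticity they remain so on smaller boxes.

Choose test functions $\theta_i$ such that the matrix $\big(\int\theta_ia_{jl}\,du\big)_{i,l}$ is invertible at the value of $w$ considered. The integrals $\int\theta_iZ\,du$ are continuous in $w$. A term with $j'\ne j$ contributes a smooth function of $w$, because $\varphi_{j'}$ can be used as one of the integration variables. Inverting the matrix shows that the $Y_{jl}$ are continuous. ∎

*Remark 1.* The smoothness of the $\varphi_l$ is what makes Eq. 2 restrictive. With merely continuous inner functions, every continuous function is a superposition of univariate ones, by Kolmogorov's theorem; see [20].

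### 3.2 Tame kernels

*Example 2 (Closed-form kernels).* The set $R_q$ is defined by the vanishing of a variance, so every definable kernel is tame. This covers the Gaussian, Matérn, power-exponential and Brownian kernels. It also covers their sums, their products, and their transforms by combinations of compositions with definable symbols.

*Example 3 (Stationary kernels).* Let $k(x,y)=\int e^{i\omega\cdot(x-y)}\mu(d\omega)$, for a finite symmetric measure $\mu$ on $\mathbb R^d$. Then $\sum_jc_jZ_{x_j}=0$ if and only if $\sum_jc_je^{i\omega\cdot x_j}$ vanishes on the support of $\mu$. Replacing $\mu$ by $e^{-|\omega|^2}\mu$ leaves $R_q$ unchanged and makes the kernel entire. So every continuous stationary kernel is tame.

We use three standard facts on definable sets [6, 7, 22].

- (F1) Given finitely many definable maps on a definable set, the set has a finite partition into connected definable analytic manifolds, called *cells*, on which these maps are analytic and of constant rank. The image of a cell under a map of rank $e$ has dimension $e$.
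- (F2) A definable subset of $\mathbb R^d$ contains a ball or has dimension less than $d$. The finite members of a definable family have bounded cardinality.
- (F3) For a definable family of subsets of $D$ of dimension at most $e$, the $\delta$-neighbourhoods have volume at most $C\delta^{d-e}$ for $0<\delta\le1$, with a constant $C$ uniform in the family.

For tame $k$, let $v_j$ be the coordinate $x_j$ on $R_q$. Apply (F1) to the maps $v_j$ and $(v_0,v_j)$. On each cell, either $v_0$ has rank less than $d$ and its image is a null set, or the cell is a prediction formula.

## 4 Exact predictions and Kriging-equivalent designs: Tame and stationary cases

### 4.1 Designs which predict a fine net

*Proof of Theorem 1.* Let $O$ be the union of the sets $v_0(S)$, over the cells $S$ of $R_q$ which are formulae of order at most $p$. By Proposition 2, it suffices to show that $D\setminus O$ is null. If it is not, it contains a ball $B$ by (F2).

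Let $E$ be the union of the sets $v_0(S)$ over the cells on which $v_0$ has rank less than $d$. In each cell $S$ which is a formula of order greater than $p$, choose an index $j(S)$ with $p_{j(S)}\ge p+1$. For $y\in D$, define the union over these cells

$$N_y=\bigcup_S v_0\big(S\cap v_{j(S)}^{-1}(y)\big).$$

By (P2), the $N_y$ form a definable family of sets of dimension at most $d-p-1$.

A point of $\operatorname{cl}_q(X)$ is the coordinate $x_0$ of a point of $R_q$ with $x_1,\dots,x_q\in X$. Since $B$ does not meet $O$,

$$\operatorname{cl}_q(X)\cap B\ \subset\ E\cup\bigcup_{y\in X}N_y .$$

Let $B'$ be the concentric ball of half the radius. If $\delta>h(\operatorname{cl}_q(X))$ and $\delta$ is small, then $B'$ lies in the $\delta$-neighbourhood of the left-hand side. By (F3),

$$\operatorname{vol}(B')\le C\delta+C\,\#X\,\delta^{p+1},$$

with $C$ independent of $X$. By Eq. 3, we can make $\#X\,\delta^{p+1}$, and hence $\delta$, arbitrarily small. This is a contradiction. ∎

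*Example 4 (Sharpness).* Let $1\le p\le d$ and $Z_x=\sum_{\#I=p}Y_I(x_I)$, with independent Matérn fields $Y_I$. The anchored decomposition [15] expresses $Z_x$ through the values at the points $(x_I,a_{-I})$ with $\#I\le p$. Take a regular grid containing $a$, and keep the points which differ from $a$ in at most $p$ coordinates. These $n$ points predict the whole grid, with bounded $q$ and fill distance $O(n^{-1/p})$. Remark 3 shows that $Z$ is nowhere additive of order $p-1$. So the exponent in Eq. 3 cannot be increased.

*Example 5 (The bound on $q$ is needed).* On $D=(0,1)$, let $Z_x=\sum_{j\ge0}e^{-4^j}\xi_j\sin(2^j\pi x)$, with orthonormal $\xi_j$. The kernel is entire, and $Z$ has infinite rank on every interval. Only $n$ terms survive on the grid of mesh $2^{-n}$, so a design of at most $n$ points predicts that grid.

### 4.2 Exchanging design points

The anchor in Eq. 1 is arbitrary, so the design which predicts $x$ can be moved. This property also forces additivity, and here no bound on the size of the designs is needed.

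**Definition 5.** Let $1\le r\le d$. A point $x$ is *$r$-robustly predictable* if, for every countable union $E$ of analytic submanifolds of dimension less than $r$, some design disjoint from $E$ predicts $x$.

For $r=1$, the sets to be avoided are the countable ones.

**Theorem 3.** *If $k$ is tame, then $Z$ is additive of order $d-r$, with regular components, near almost every $r$-robustly predictable point.*

*Proof.* Consider the cells of all the sets $R_q$. Discard the null set covered by the images $v_0(S)$ with $\operatorname{rk}v_0<d$. Let $x$ be a remaining point, and suppose that every cell $S$ with $x\in v_0(S)$ has order greater than $d-r$.

In each such cell, choose $j$ with $p_j>d-r$. By (P3), the set $v_j(S\cap v_0^{-1}(x))$ has dimension less than $r$. The union of these countably many sets meets every design which predicts $x$, so $x$ is not $r$-robustly predictable.

Hence almost every $r$-robustly predictable point is covered by one of countably many formulae of order at most $d-r$. Proposition 2 concludes. ∎

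Two designs are *Kriging-equivalent* if they give the same Kriging mean and variance [12]. Each of them then predicts the points of the other. The examples of [12] come either from orbits or from additivity. The next result shows that, for tame kernels and away from a null set, local versions of these two mechanisms are the only ones.

**Theorem 4.** *If $k$ is tame, at least one of the following holds.*

*(a) There are a null set $E$ and countably many analytic diffeomorphisms $g$ between open subsets of $D$ with the following property. If a design $X$ avoids $E$, every point of positive prior variance that it predicts is of the form $g(y)$ with $y\in X$. At most $C_q\,\#X$ of these points belong to $\operatorname{cl}_q(X)$, where $C_q$ does not depend on $X$.*

*(b) On some open set, a combination $\sum_{i=0}^sc_i\cdot(Z\circ g_i)$ has positive variance and is additive of order $d-1$. Here the $c_i$ are analytic and nowhere zero, $g_0$ is the identity, and the $g_i$ are analytic diffeomorphisms into $D$ with pairwise distinct values.*

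*Proof.* Let $R_q^\circ$ be the definable subset of $R_q$ on which the $x_j$ are distinct, the weights are nonzero and $Z_{x_1},\dots,Z_{x_q}$ are linearly independent. In such a minimal relation, every proper subfamily is linearly independent, and any of the points can serve as $x_0$.

Decompose each $R_q^\circ$ into cells as in Section 3.2. Let $E$ be the union of the images $v_0(S)$ with $\operatorname{rk}v_0<d$. In the other cells, call an index $j$ *tied* if $p_j=d$. Then $\mathcal F_j=\mathcal F_0$, so that locally $v_j=g_j\circ v_0$ for an analytic diffeomorphism $g_j$.

Suppose that all indices are tied in all these cells. Countably many local maps $g_j$ describe the cells, and we add the identity to them. Let $X$ avoid $E$ and predict a point $x\notin X$ of positive variance. Then $x$ lies in a minimal relation with some $y\in X$. Taking $x_0=y$ gives $x=g_j(y)$.

The weights of a minimal relation are determined by its points, so the fibres of $v_0$ in these cells are discrete. Being definable, they are finite, and for each $q$ their cardinality is bounded by (F2). This proves (a).

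Otherwise, some cell has an untied index. On this cell,

$$f_0=Z\circ v_0-\sum_{j\text{ tied}}\alpha_j\,Z\circ v_j$$

is $\mathcal F_0$-separable. It equals the sum of the untied terms, for which $p_j\le d-1$. Apply Theorem 2 and average along the fibres of $v_0$, as in Proposition 2. Each $\alpha_j$ has constant sign, so the averaged weights do not vanish. The resulting combination has positive variance, because it involves a proper subfamily of a minimal relation. This proves (b). ∎

*Remark 2.* The compositions in (b) reflect the fact that the two mechanisms can be mixed. If $Z$ is the sum of an even field and an additive field, it is $Z_x-Z_{-x}$ that is additive.

### 4.3 Stationary kernels

In the stationary case the structure is global, and Theorem 3 becomes a characterisation.

**Proposition 3.** *Let $k$ be as in Example 3, and let $0\le p\le d-1$. The following are equivalent, and they hold whenever Eq. 3 does.*

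*(i) Every point is $(d-p)$-robustly predictable.*

*(ii) $Z$ satisfies a prediction formula of order at most $p$.*

*(iii) The measure $\mu$ is carried by finitely many affine subspaces of dimension $p$.*

*Proof.* The proofs of Theorems 1 and 3 show that Eq. 3 and (i) each imply (ii).

(iii) ⇒ (i). Let the subspaces be $\omega_l+V_l$. Take small vectors $\tau_l\in V_l^\perp$, and let $T_\tau$ denote translation by $\tau$. Then

$$\prod_l\big(I-2\cos(\omega_l\cdot\tau_l)\,T_{\tau_l}+T_{2\tau_l}\big)Z=0 .$$

So $x$ is predicted by the points $x+\sum_ln_l\tau_l$, where the $n_l\in\{0,1,2\}$ are not all zero. Each of these points is an affine function of $(\tau_l)_l$ of rank at least $d-p$. Almost every choice of the $\tau_l$ therefore avoids a given set $E$ as in Definition 5.

(ii) ⇒ (iii). Work in a coordinate ball of $M$ with centre $t_0$, and put $\tau_j=v_j-v_0$. By (P2), $\tau_j$ has rank at least $d-p$. For $\omega\in\mathbb C^d$, define

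$$e_j(t,\omega)=\alpha_j(t)\,e^{i\omega\cdot(\tau_j(t)-\tau_j(t_0))}.$$

The Taylor coefficients of $e_j$ at $t_0$ are polynomials in $\omega$.

For $\omega$ in the support of $\mu$, the formula shows that the constant function $1$ lies in the span of the $e_j(\cdot,\omega)$. So the support is covered by finitely many sets $\Sigma_J$, with $J\ne\emptyset$, on which $(e_j)_{j\in J}$ is linearly independent and $1=\sum_{j\in J}c_je_j$ with all $c_j\ne0$. Let $V$ be an irreducible component of the Zariski closure of $\Sigma_J$ in $\mathbb C^d$.

Cramer's rule, applied to the Taylor coefficients at $t_0$, expresses the $c_j$ as nonzero rational functions on $V$. The identity $1=\sum_{j\in J}c_je_j$ then extends, coefficient by coefficient, to a Zariski open subset of $V$.

Now expand this identity at another point $t_1$. The Taylor coefficients of $e_j$ at $t_1$ are polynomials in $\omega$ multiplied by $e^{i\ell_j(\omega)}$, where $\ell_j(\omega)=\omega\cdot(\tau_j(t_1)-\tau_j(t_0))$. Cramer's rule shows that $c_je^{i\ell_j}$ is rational on $V$, and hence so is $e^{i\ell_j}$.

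This forces $\ell_j$ to be constant on $V$. Otherwise $\ell_j$ would have a pole on the smooth completion of a generic curve in $V$, and $e^{i\ell_j}$ would have an essential singularity there. As $t_1$ varies, the vectors $\tau_j(t_1)-\tau_j(t_0)$ span a space of dimension at least $d-p$. So $V\cap\mathbb R^d$ lies in an affine subspace of dimension $p$. ∎

## 5 On the size of designs for locally additive fields

Although the components in Eq. 2 may be distributions, they reduce the dimension in the IMSE rate with no loss of smoothness.

We use a theorem of Dolbeault and Cohen [5]: *for every $N$-dimensional subspace $V$ of an $L^2$ space, there are a random design of at most $C_0N$ points and a linear reconstruction $f\mapsto\tilde f$ from the values on it, such that $\mathbb E\|f-\tilde f\|^2\le C_0\operatorname{dist}(f,V)^2$ for every $f$. The constant $C_0$ is universal.*

**Proposition 4.** *Let $Z$ be additive of order $p\ge1$ near every point of a compact set $K\subset D$. Assume that $\mathbb E\|Z\|^2_{H^s(D)}<\infty$ for some $s>0$. Then there are designs of at most $n$ points whose IMSE over $K$ is $O(n^{-2s/p})$.*

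*Proof.* Take finitely many smooth cutoffs $\chi$ which sum to $1$ on $K$, each supported where a representation (2) holds. After rescaling, $D$ and the ranges of the $\varphi_l$ lie inside cubes of side $2\pi$.

Fix $\chi$, and multiply each $Y_l$ by a cutoff equal to $1$ near $\varphi_l(\operatorname{supp}\chi)$. The Fourier coefficients $\hat Y_l(\eta)\in\mathcal H\otimes\mathbb C$ then grow at most polynomially in $\eta\in\mathbb Z^p$. For $\xi\in\mathbb Z^d$,

$$\widehat{\chi Z}(\xi)=(2\pi)^{-d}\sum_{l,\eta}\hat Y_l(\eta)\int\chi(x)\,a_l(x)\,e^{i(\eta\cdot\varphi_l(x)-\xi\cdot x)}\,dx .$$

The $\varphi_l$ are submersions. So there are $b,c>0$ such that the gradient of the phase has norm at least $c|\eta|$ whenever $|\xi|\le m$ and $|\eta|>bm$. All derivatives of the phase are then $O(|\eta|)$, and repeated integration by parts makes the integral $O(|\eta|^{-N})$ for every $N$.

Let $\Pi_m$ be the projection on the frequencies $|\xi|\le m$. Up to a mean square error smaller than any power of $1/m$, the field $\Pi_m(\chi Z)$ thus lies in the span of the $O(m^p)$ functions $\Pi_m(\chi a_le^{i\eta\cdot\varphi_l})$ with $|\eta|\le bm$. Moreover, $\mathbb E\|\chi Z-\Pi_m(\chi Z)\|^2=O(m^{-2s})$.

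Summing over $\chi$ and taking real and imaginary parts, we obtain a space $V\subset L^2(K)$ of dimension $O(m^p)$ with $\mathbb E\operatorname{dist}(Z,V)^2=O(m^{-2s})$. Apply the theorem of [5] to the coordinates of $Z$ in an orthonormal basis of $\mathcal H$, and sum. Some realisation of the design then has integrated error $O(m^{-2s})$. Kriging is the best linear predictor, so it does at least as well. It remains to take $m$ of order $n^{1/p}$. ∎

**Corollary 1.** *Let $k$ be tame and $\mathbb E\|Z\|^2_{H^s(D)}<\infty$ for some $s>0$. Suppose that Eq. 3 holds for some $q$ and some $1\le p\le d-1$. Then there is an open set of full measure in $D$ over every compact subset of which the optimal $n$-point IMSE is $O(n^{-2s/p})$.*

*Proof.* Combine Theorem 1 and Proposition 4. ∎

So an arbitrarily slow improvement on the fill distance $n^{-1/(p+1)}$ already gives the IMSE rate of dimension $p$.

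*Remark 3.* Let the Matérn fields of Example 4 have smoothness $\nu$. By the eigenvalue asymptotics of [21] and the optimality of the Karhunen–Loève expansion, the IMSE of an $n$-point design over a given box is at least $cn^{-2\nu/p}$. For $p\ge2$, additivity of order $p-1$ near a point would give $O(n^{-2s/(p-1)})$ on a small box for every $s<\nu$, which is impossible. For $p=1$, the field has infinite rank on every box.

## 6 Concluding remarks and perspectives

The zero-variance grids observed in [12] reveal the structure of the field. For tame kernels and predictions of bounded size, they can beat the space-filling order only if the field is a sum of fields of fewer variables near almost every point. Their mesh bounds the number of these variables. Underlying this is Theorem 2, by which an analytic family of linear relations reduces locally to cancellations in pairs.

Some limits remain. The decompositions are local, and a converse to Theorem 3 is proved only in the spectral form of Proposition 3. For non-smooth kernels and $p\ge2$, the components are only shown to be generalised fields. Finally, the proofs use exact zeros of the Kriging variance. A version in which very small variances imply approximate additivity would give a way of detecting additive structure in an estimated kernel.

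## References

1. Abel, N.H.: Méthode générale pour trouver des fonctions d'une seule quantité variable lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables (1823). Œuvres complètes, vol. 1
2. Barak, B., Dvir, Z., Wigderson, A., Yehudayoff, A.: Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC (2011)
3. Bietti, A., Venturi, L., Bruna, J.: On the sample complexity of learning under invariance and geometric stability (2021). arXiv:2106.07148
4. Damiano, D.B.: Webs and characteristic forms of Grassmann manifolds. Amer. J. Math. **105** (1983)
5. Dolbeault, M., Cohen, A.: Optimal pointwise sampling for $L^2$ approximation. J. Complexity **68** (2022)
6. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85** (1994)
7. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84** (1996)
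8. Durrande, N., Ginsbourger, D., Roustant, O., Carraro, L.: Additive covariance kernels for high-dimensional Gaussian process modeling (2011). arXiv:1111.6233
9. Elekes, G., Szabó, E.: How to find groups? (and how to use them in Erdős geometry?). Combinatorica **32** (2012)
10. Fernando, S.L.: Lie algebra modules with finite-dimensional weight spaces, I. Trans. Amer. Math. Soc. **322** (1990)
11. Gabber, O.: The integrability of the characteristic variety. Amer. J. Math. **103** (1981)
12. Ginsbourger, D., Durrande, N., Roustant, O.: Kernels and designs for modelling invariant functions: From group invariance to additivity. mODa 10 (2013). hal-00731657
13. Ginsbourger, D., Roustant, O., Durrande, N.: On degeneracy and invariances of random fields paths with applications in Gaussian process modelling. J. Statist. Plann. Inference **170** (2016)
14. Járai, A.: Regularity Properties of Functional Equations in Several Variables. Springer (2005)
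15. Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., Woźniakowski, H.: On decompositions of multivariate functions. Math. Comp. **79** (2010)
16. Pereira, J.V., Pirio, L.: An Invitation to Web Geometry. Springer (2015)
17. Pinkus, A.: Ridge Functions. Cambridge University Press (2015)
18. Polishchuk, A., Positselski, L.: Quadratic Algebras. American Mathematical Society (2005)
19. Tahmasebi, B., Jegelka, S.: The exact sample complexity gain from invariances for kernel regression (2023). arXiv:2303.14269
20. Vitushkin, A.G., Khenkin, G.M.: Linear superpositions of functions. Russian Math. Surveys **22** (1967)
21. Widom, H.: Asymptotic behavior of the eigenvalues of certain integral equations. Trans. Amer. Math. Soc. **109** (1963)
22. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer (2004)
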